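# Statistical Inverse Problems with Convex Losses: The Minimax Excess Risk of Every Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fonseca and Saporito showed that stochastic gradient descent (SGD) solves a linear statistical inverse problem with a convex loss at rate $n^{-1/2}$, provided the adjoint of the forward operator has a bounded kernel. We determine how far this guarantee can be improved or extended. For every bounded linear operator, design and sample size, the minimax excess risk over a ball equals, up to universal constants, the cost of approximating the operator by one that has a kernel. In particular, a bounded kernel is necessary for the rate $n^{-1/2}$ when the loss gradient is only known to have two moments. For Lipschitz losses, that rate holds exactly for Hilbert–Schmidt operators. SGD with a surrogate kernel is always optimal, whereas SGD with the true kernel can lose a factor $\sqrt n$. We also characterize the minimax risk of the squared loss, and compute the rates for deconvolution, tomography, functional regression and the heat equation.

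## 1 Introduction

In a Statistical Inverse Problem (SIP), an unknown element $f^\circ$ of a Hilbert space is seen only through a known operator $A$, at random inputs and with noise:
$$Y=A[f^\circ](X)+\epsilon .$$
Fonseca and Saporito (2022), henceforth FS, treat this as a learning problem with a general convex loss. They assume that $A^*[h]=\mathbb E[\Phi(X)h(X)]$ for a kernel $\Phi$ with $C=\sup_x\|\Phi(x)\|^2<\infty$. Each observation then gives an unbiased gradient, and their algorithm SGD-SIP has excess risk $O(n^{-1/2})$ (FS, Theorem 4.9).

Many operators fail this hypothesis. The Radon transform has no kernel with values in the parameter space, and functional regression on Brownian paths has an unbounded one. It is natural to ask whether the hypothesis belongs to the method or to the problem, and what the best rate is without it. We answer both questions for each operator individually.

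The rest of this section states our contribution and reviews earlier work. Section 2 sets up the problem and Section 3 describes four examples. Section 4 contains the algorithm and the main results, which Section 5 applies to the examples. The longer proofs are in the appendices.

### 1.1 Contribution

Suppose that the gradient of the loss is bounded in $L^p$, where $2\le p\le\infty$, and let $1/p+1/q=1/2$. We prove that the minimax excess risk is within universal constants of
$$K_n(A)=\inf_\Psi\Big\{\|A-A_\Psi\|_{\mathbb H\to L^{p'}}+\frac{\|\Psi\|_q}{\sqrt n}\Big\},$$
where $A_\Psi$ is the operator with kernel $\Psi$. There is no assumption on the spectrum, the singular functions or the tails of the design, and no logarithmic loss.

The case $p=2$ gives a converse to the theorem of FS: their kernel hypothesis is necessary, and $\sqrt C$ is the right asymptotic constant up to a universal factor. A second theorem characterizes the minimax risk of the squared loss alone, at every signal-to-noise ratio.

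The main work is the lower bound. Duality turns $K_n(A)$ into a Gaussian prior. We recentre this prior with a ghost sample and show that no procedure can place even a line close to the gradient of the risk. A good estimator would provide such a line.

### 1.2 Literature Review

The classical lower bounds for stochastic convex optimization (Agarwal et al., 2012) and linear prediction (Shamir, 2015) choose a worst-case design. The same holds for Levy and Duchi (2019), who identify the geometries in which gradient methods are optimal. These results do not determine the difficulty of a prescribed operator.

Optimal rates for inverse learning with the squared loss are known under bounded kernels and polynomial spectral decay (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018). Jahn et al. (2026) obtain optimal early stopping for least-squares SGD. For general losses, Bai et al. (2026) give upper bounds for mirror descent with truncated gradients, including for SIPs. Rakhlin et al. (2017) relate misspecified regression over bounded classes to the growth of empirical entropy.

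The closest results hold for each design separately. Mourtada (2022) computes the minimax risk of unconstrained least squares. Pathak et al. (2024) characterize it up to constants under ellipsoidal constraints, in a well-specified linear model with quadratic error. Sabato et al. (2013) obtain distribution-specific bounds for large-margin classification, with lower bounds for independent sub-Gaussian features. We know of no earlier characterization for general convex losses and arbitrary operators.

Several of our tools have precedents. Matching linear estimators with priors found by duality goes back at least to Donoho et al. (1990). Juditsky and Nemirovski (2018) do so with Gaussian priors, up to logarithms. Edmonds et al. (2020) use an approximate factorization norm, similar in spirit to $K_n$, to characterize locally private learning. Our integration by parts is a Gaussian form of the van Trees argument (Gill and Levit, 1995).

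The upper bounds are standard. The first combines the analysis of Nemirovski et al. (2009) with a mismatched adjoint (Lorenz et al., 2018). The second reduces regression with known covariance to mean estimation, as discussed by Mourtada et al. (2021).

## 2 Problem Formulation

Let $(\mathbb X,\mu)$ be a probability space and $\mathbb H$ a separable real Hilbert space with closed unit ball $\mathcal F$. Let $A:\mathbb H\to L^2(\mu;\mathbb R^d)$ be bounded and linear. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $\mathbb H$ and for operator norms, and $\|\cdot\|_r$ for $L^r$ norms. The conjugate exponent of $r$ is $r'$. The Hilbert–Schmidt and trace norms are $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$.

We observe $n$ independent pairs $(X_i,Y_i)$ from a law $P$ on $\mathbb X\times\mathbb R^d$ whose first marginal is $\mu$. For a loss $\ell$, the risk and the excess risk are
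$$\mathcal R(f)=\mathbb E\,\ell(Y,A[f](X)),\qquad \mathcal E_P(f)=\mathcal R(f)-\inf_{\mathcal F}\mathcal R .$$
An *estimator* is a possibly randomized function of the sample with values in $\mathcal F$. It may depend on $A$, $\mu$ and $\ell$. The proof in FS likewise takes the iterates to lie in $\mathcal F$.

A *kernel* is a measurable family of linear maps $\Psi(x):\mathbb R^d\to\mathbb H$, and $\|\Psi\|_q$ is the $L^q(\mu)$ norm of $x\mapsto\|\Psi(x)\|$. A kernel with $\|\Psi\|_2<\infty$ defines the operator
$$A_\Psi[f](x)=\Psi(x)^{\top}f,\qquad A_\Psi^*[h]=\mathbb E[\Psi(X)h(X)].$$
These are exactly the Hilbert–Schmidt operators, and $A_\Psi$ determines $\Psi$ almost everywhere. The hypothesis of FS says that $A=A_\Phi$ with $\|\Phi\|_\infty<\infty$.

When $Y$ is square integrable, we put $z_P=A^*\big[\mathbb E_P[Y\mid X=\cdot\,]\big]$, so that $\langle z_P,f\rangle=\mathbb E_P\langle Y,A[f](X)\rangle$.

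## 3 Examples: motivation

All four examples have $d=1$.

**Deconvolution.** Here $\mathbb H$ is $L^2$ of the circle, $X$ is uniform and $A[f]=k*f$ for an integrable $k$. A kernel exists only if $k$ is square integrable, which excludes strongly singular blurs.

**Tomography.** Here $\mathbb H$ is $L^2$ of the unit disc and $X=(\vartheta,\theta)$ is uniform on $(0,\pi)\times(0,2\pi)$. The value $A[f](X)$ is the integral of $f$ along the chord $w_1\cos\theta+w_2\sin\theta=\cos\vartheta$. Line integrals are not continuous on $\mathbb H$, and there is no kernel.

**Functional Linear Regression.** Here $\mathbb H=L^2[0,1]$, $X$ is a Brownian path and $A[f](X)=\int_0^1X(s)f(s)\,ds$, as in the simulations of FS. The kernel $\Phi(x)=x$ has all moments but is unbounded.

**Heat equation.** Here $\mathbb H$ is $L^2$ of the torus $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$ with normalized measure, and $X=(t,w)$ is uniform on $(0,1)\times\mathbb T^D$. The unknown is the initial condition, so $A[f](t,w)=(e^{t\Delta}f)(w)$. The kernel blows up as $t\to0$.

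## 4 Theoretical Results and Algorithms

Fix $p,q\in[2,\infty]$ with $1/p+1/q=1/2$.

**Assumption 4.1.**

1. The loss $\ell:\mathbb R^d\times\mathbb R^d\to\mathbb R_+$ is measurable and convex in its second argument, with a measurable subgradient $\partial_2\ell$.
2. $\mathcal R(0)<\infty$, and $\|\partial_2\ell(Y,A[f](X))\|_p\le1$ for every $f\in\mathcal F$.

The case $p=\infty$ covers all 1-Lipschitz losses. The case $p=2$ is the setting of FS, who derive a second moment bound on the gradient from its linear growth and $\mathbb E|Y|^2<\infty$.

The minimax excess risk is
$$M_n(A)=\sup_\ell\ \inf_{\hat f}\ \sup_P\ \mathbb E\,\mathcal E_P(\hat f),$$
where $\ell$ and $P$ are subject to Assumption 4.1. A ball of radius $r$ and a gradient bound $G$ would multiply this quantity by $rG$.

### 4.1 Preliminaries

For a kernel with $\|\Psi\|_q<\infty$, define
$$K_n(A;\Psi)=\sup_{f\in\mathcal F}\|A[f]-A_\Psi[f]\|_{p'}+\frac{\|\Psi\|_q}{\sqrt n},\qquad K_n(A)=\inf_\Psi K_n(A;\Psi).$$
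We denote the supremum by $\|A-A_\Psi\|_{\mathbb H\to L^{p'}}$. The quantity $K_n(A)$ is a $K$-functional in the sense of interpolation theory (Bergh and Löfström, 1976).

**Lemma 4.2.**

1. *The sequence $\sqrt nK_n(A)$ is nondecreasing. Its limit is $\|\Phi\|_q$ if $A=A_\Phi$ with $\|\Phi\|_q<\infty$, and is infinite otherwise.*
2. *$K_n(A)\to0$ if and only if $A:\mathbb H\to L^{p'}$ is compact.*

*Proof.* Monotonicity is clear, and the choice $\Psi=\Phi$ gives $\sqrt nK_n(A)\le\|\Phi\|_q$. Suppose the limit $L$ is finite. Choose $\Psi_n$ with $\|\Psi_n\|_q\le L+1/n$ and $\|A-A_{\Psi_n}\|_{\mathbb H\to L^{p'}}\to0$. Balls of the norm $\|\cdot\|_q$ are closed, bounded and convex in $L^2(\mu;\mathbb H^d)$, hence weakly compact. A subsequence therefore converges weakly to some $\Phi$ with $\|\Phi\|_q\le L$. Testing against $f\,m(x)^\top$, with $f\in\mathbb H$ and $m$ bounded, gives $A=A_\Phi$.

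For the second part, $\lim_nK_n(A)=\inf_\Psi\|A-A_\Psi\|_{\mathbb H\to L^{p'}}$, and each $A_\Psi$ is compact. Conversely, a compact operator defined on a Hilbert space is a norm limit of its compositions with finite-rank orthogonal projections. These compositions have square-integrable kernels, which can be approximated in $L^2$ by bounded ones. ∎

### 4.2 Biased Estimators of the Gradient

The gradient of the risk has the form $z_P$, with $\partial_2\ell$ in place of $Y$. Any kernel gives an estimator of such a vector.

**Lemma 4.3.** *If $\|Y\|_p<\infty$, then*
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\Psi(X_i)Y_i-z_P\Big\|^2\le\|Y\|_p^2\,K_n(A;\Psi)^2 .$$

*Proof.* By Hölder's inequality, the bias has norm at most $\|A-A_\Psi\|_{\mathbb H\to L^{p'}}\|Y\|_p$, and the variance is at most $\|\Psi\|_q^2\|Y\|_p^2/n$. ∎

To show that nothing does better, we use a dual description of $K_n(A)$. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$.

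**Lemma 4.4.** *Suppose $K_n(A)>0$. There are an integer $N$, a linear map $V:\mathbb R^N\to\mathbb H$, measurable matrices $a(x)\in\mathbb R^{d\times N}$ and a bounded function $\rho\ge0$ such that:*

1. *$\|V\|_{\rm HS}\le1$, $\|a(x)\|_{\rm HS}\le1$ and $\|\rho\|_p\le1$;*
2. *$\beta(x):=\|Va(x)^\top\|_{\rm tr}$ satisfies $\beta\le1$ and $\mathbb E\beta(X)^2\le1/n$;*
3. *$\Lambda:=\sum_j\mathbb E\big[\rho(X)\langle A[Ve_j](X),a(X)e_j\rangle\big]\ge K_n(A)/6$.*

A lower bound for estimating $z_P$ is not enough for our purpose. A minimizer over $\mathcal F$ reveals $z_P$ only up to a Lagrange multiplier, that is, up to its position on a line. The next proposition therefore concerns lines. Write $\mathcal P_\rho$ for the set of laws with $X\sim\mu$ and $|Y|\le\rho(X)$.

**Proposition 4.5.** *Let $0<\kappa\le K_n(A)$. There is a bounded $\rho\ge0$ with $\|\rho\|_p\le1$ for which at least one of the following holds.*

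*(a) There are $P_\pm\in\mathcal P_\rho$ with $z_{P_-}=-z_{P_+}$, $\|z_{P_+}\|\ge\kappa/288$ and ${\rm TV}(P_+^n,P_-^n)\le1/2$.*

*(b) On one probability space there are a random law $P\in\mathcal P_\rho$, a sample with conditional law $P^n$, and a random vector $W$, such that*
$$\mathbb E\|z_P\|^2\le\kappa^2/4,\qquad \mathbb E\|W\|^4\le33,$$
*and every affine line or point $L\subset\mathbb H$ computed from the sample and independent randomness satisfies*
$$\mathbb E\big[\|W\|\operatorname{dist}(z_P,L)\big]\ge\kappa/144 .$$

Lemma 4.4 and Proposition 4.5 are proved in Appendices A and B.

### 4.3 Proposed Algorithm

We modify SGD-SIP by projecting onto $\mathcal F$ and by using a surrogate kernel in the backward step. The forward step keeps the true operator.

> **Algorithm 1: SGD with a surrogate kernel**
>
> **Input:** the sample, the operator $A$ and a kernel $\Psi$.
>
> Set $g_0=0$ and $\alpha=1/(\sqrt n\,\|\Psi\|_q)$. For $i=1,\dots,n$, compute
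> $$u_i=\Psi(X_i)\,\partial_2\ell\big(Y_i,A[g_{i-1}](X_i)\big),\qquad g_i=\operatorname{Proj}_{\mathcal F}(g_{i-1}-\alpha u_i).$$
> **Output:** $\hat f_n=\frac1n\sum_{i=0}^{n-1}g_i$. If $\Psi=0$, output $0$.

The algorithm makes sense even when $A$ has no kernel. Choose Borel maps $\pi_k:\mathbb H\to\mathbb H$ with countable range and $\|\pi_kf-f\|\le2^{-k}$. Define $A[f](x)$ as $\lim_kA[\pi_kf](x)$ where the limit exists, and as $0$ elsewhere. This is a jointly measurable version of $A$. Since $g_{i-1}$ is independent of $X_i$, the choice of version has no effect.

### 4.4 Main Results

**Theorem 4.6.** *For all $\mu$, $A$, $d$, $p$ and $n$,*
$$10^{-6}K_n(A)\le M_n(A)\le2K_n(A).$$
*Under Assumption 4.1, Algorithm 1 has expected excess risk at most $2K_n(A;\Psi)$.*

*The lower bound holds with bounded responses satisfying $\|Y\|_p\le1$ and the logistic loss $\ell_\tau(y,u)=\tau^{-1}\log(1+e^{-\tau\langle y,u\rangle})$, for sufficiently small $\tau>0$. If $d=1$ and $p=\infty$, it also holds for the single loss $|y-u|$, with unrestricted responses.*

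The proof is in Appendix C. We have not optimized the constants. Together with Lemma 4.2, the theorem gives the following converse.

**Corollary 4.7.**

1. *For $p=2$, $M_n(A)=O(n^{-1/2})$ if and only if $A$ has an essentially bounded kernel.*
2. *For $p=\infty$, $M_n(A)=O(n^{-1/2})$ if and only if $A$ is Hilbert–Schmidt.*
3. *For any $p$, if $A=A_\Phi$ with $\|\Phi\|_q<\infty$, all limit points of $\sqrt nM_n(A)$ lie between $10^{-6}\|\Phi\|_q$ and $2\|\Phi\|_q$. Otherwise $\sqrt nM_n(A)\to\infty$.*
4. *$M_n(A)\to0$ if and only if $A:\mathbb H\to L^{p'}$ is compact.*

Like the proof in FS, our formulation does not use the equation $Y=A[f^\circ](X)+\epsilon$. Appendix C shows that the bounds on $M_n(A)$ remain valid if we impose it, with $\mathbb E[\epsilon\mid X]=0$ and $f^\circ$ a risk minimizer.

A fixed loss with curvature can allow faster rates. Let $M_n^{\rm sq}(A)$ be the minimax excess risk for $\ell(y,u)=\frac12|y-u|^2$ over all laws with $X\sim\mu$ and $\|Y\|_p\le1$. It is governed by the same functional, applied to
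$$A_\lambda=A(A^*A+\lambda)^{-1/2}.$$

**Theorem 4.8.** *There is a universal $c>0$ such that, for all $\mu$, $A$, $d$, $p$ and $n$,*
$$c\inf_{\lambda>0}\big\{\lambda+K_n(A_\lambda)^2\big\}\le M_n^{\rm sq}(A)\le3\inf_{\lambda>0}\big\{\lambda+K_n(A_\lambda)^2\big\}.$$

The proof is in Appendix D. With radius $r$ and $\|Y\|_p\le G$, the minimax risk is $G^2M_n^{\rm sq}(rA/G)$, so all signal-to-noise ratios are covered.

## 5 Applications: exact rates

Throughout this section $d=1$. The following inequality bounds $K_n$ from below. For finitely many orthogonal $f_j\in\mathbb H$ with $\sum_j\|f_j\|^2\le1$, and bounded functions $h_j$,
$$\sum_j\mathbb E\big[A[f_j]h_j\big]\le K_n(A)\max\Big\{2\Big\|\big(\textstyle\sum_jh_j^2\big)^{1/2}\Big\|_p,\ \sqrt n\,\Big\|\big(\sum_j\|f_j\|^2h_j^2\big)^{1/2}\Big\|_{q'}\Big\}.\tag{1}$$

To prove it, write $A=T+A_\Psi$. For independent standard Gaussians $\gamma_j$, we have pointwise
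$$\Big(\sum_jT[f_j]^2\Big)^{1/2}=\sqrt{\pi/2}\;\mathbb E_\gamma\Big|T\Big[\sum_j\gamma_jf_j\Big]\Big|.$$
This function has $L^{p'}$ norm at most $2\|T\|_{\mathbb H\to L^{p'}}$. The Cauchy–Schwarz and Hölder inequalities then bound the contribution of $T$. The contribution of $A_\Psi$ is $\mathbb E\langle\Psi,\sum_jh_jf_j\rangle$, to which Hölder's inequality applies directly. Taking the infimum over $\Psi$ gives (1).

### 5.1 Deconvolution and Tomography

Suppose $A$ has a singular value decomposition $A[v_j]=s_j\psi_j$, with $s_1\ge s_2\ge\cdots$ and $\sup_j\|\psi_j\|_\infty\le M$. Put $\bar s_n^{\,2}=\frac1n\sum_{j\le n}s_j^2$.

The kernel $\Psi=\sum_{j\le n}s_j\psi_jv_j$ gives $K_n(A)\le(1+M)\bar s_n$. Inequality (1), with $f_j=s_jv_j/(\sqrt n\,\bar s_n)$ and $h_j=\psi_j/\sqrt n$ for $j\le n$, gives $K_n(A)\ge\bar s_n/(2M)$. The same argument applies to $A_\lambda$. Hence, for every $p$,
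$$M_n(A)\asymp\Big(\frac1n\sum_{j\le n}s_j^2\Big)^{1/2},\qquad M_n^{\rm sq}(A)\asymp\inf_{\lambda>0}\Big\{\lambda+\frac1n\sum_{j\le n}\frac{s_j^2}{s_j^2+\lambda}\Big\}.$$

In deconvolution the $\psi_j$ are sinusoids. If $s_j\asymp j^{-b}$, then $M_n(A)$ has order $n^{-b}$ for $0<b<1/2$, order $\sqrt{\log n/n}$ for $b=1/2$, and order $n^{-1/2}$ for $b>1/2$.

In tomography, the Zernike polynomials of degree $k$ and angular frequency $l\in\{-k,-k+2,\dots,k\}$ form an orthogonal basis, with squared norms $\pi/(k+1)$. Their transforms are $\frac2{k+1}\sin((k+1)\vartheta)e^{il\theta}$ (Cormack, 1964). Taking real and imaginary parts gives $M=2$ and $s_j\asymp j^{-1/4}$. Both $M_n(A)$ and $M_n^{\rm sq}(A)$ therefore have order $n^{-1/4}$.

### 5.2 Functional Linear Regression

For $p>2$ the rate is $n^{-1/2}$, by Corollary 4.7. For $p=2$ it is
$$M_n(A)\asymp\sqrt{\frac{\log n}{n}}.$$

Indeed, the kernel $\Psi(x)=x\mathbf 1\{\|x\|\le R\}$ has approximation error at most $c_1e^{-c_2R^2}$, by the Gaussian tail of $\|X\|$. Conversely, suppose $\|\Psi\|_\infty\le R$ and test with $f\equiv1$, for which $A[f](X)\sim N(0,1/3)$. The approximation error is then at least
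$$\mathbb P\big(|A[f](X)|>R+1\big)^{1/2}\ge c_3e^{-c_4R^2}.$$
Balancing these bounds against $R/\sqrt n$ proves the claim. Thus, on the Brownian design, no estimator attains the rate of FS uniformly under a second moment condition.

### 5.3 Heat Equation

For $D\ge3$, we claim that
$$M_n(A)\asymp n^{-\frac{2}{p'(D+2)}}.$$
Let $v_k$, $k\in\mathbb Z^D$, be the real Fourier basis, so that $A[v_k](t,w)=e^{-t|k|^2}v_k(w)$. Put $J=n^{1/(D+2)}$, and let $N\asymp J^D$ be the number of $k$ with $|k|\le J$.

For the upper bound, let $\Psi$ retain these $N$ modes. The approximation error at time $t$ is at most $e^{-tJ^2}$ in $L^2(\mathbb T^D)$, so the total error in $L^{p'}$ is at most $J^{-2/p'}$. Moreover $\|\Psi(t,w)\|\lesssim\min(J,t^{-1/2})^{D/2}$. Since $Dq>4$, this gives
$$\|\Psi\|_q/\sqrt n\lesssim J^{-1-2/q}=J^{-2/p'}.$$

For the lower bound, use (1) with $f_k=v_k/\sqrt N$ and $h_k=J^{2/p}N^{-1/2}v_k(w)\mathbf 1\{t\le J^{-2}\}$ for $|k|\le J$. The left side is at least $e^{-1}J^{-2/p'}$. Both terms in the maximum are $O(1)$, because $1/q'=1/2+1/p$.

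The singular values here have order $j^{-1/D}$, which in Section 5.1 would give the rate $n^{-1/D}$. The actual rate is $n^{-1/(D+2)}$ for $p=2$ and $n^{-2/(D+2)}$ for $p=\infty$. The spectrum alone does not determine the minimax risk.

### 5.4 The True Kernel Can Be Suboptimal

When $A=A_\Phi$, SGD-SIP started at zero stays in the span of $\Phi(X_1),\dots,\Phi(X_n)$. So do its projected version and Tikhonov regularization.

**Proposition 5.1.** *For each $n\ge16$ there is an operator $A_\Phi$ with $\|\Phi\|_\infty^2\le2$ and $M_n(A_\Phi)\le3/n$ for which the following holds. Under the ordinary logistic loss and a suitable law with $Y=\pm1$, every estimator with values in that span has expected excess risk at least $1/(32\sqrt n)$.*

*Proof.* Let $e_0,\dots,e_{n^2}$ be an orthonormal basis of $\mathbb H$ and put $\varepsilon=1/(2\sqrt n)$. Take $\Phi(X)=X=\varepsilon\sigma e_0+e_I$, where $\sigma$ is a uniform sign and $I$ is independent and uniform on $\{1,\dots,n^2\}$. The surrogate $\Psi=\varepsilon\sigma e_0$ gives $K_n\le1/n+1/(2n)$, so $M_n\le3/n$.

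Now let $Y=\sigma$, so that $z_P=\varepsilon e_0$. With probability at least $1/2$, the sampled indices $I_i$ are distinct. On this event, any $\hat f=\sum_ic_iX_i\in\mathcal F$ has $\sum_ic_i^2\le1$, and hence $\langle\hat f,e_0\rangle\le\varepsilon\sqrt n=1/2$. It follows that
$$\mathbb E\big[\|z_P\|-\langle z_P,\hat f\rangle\big]\ge\frac1{8\sqrt n}.$$
Since $\|A\|^2\le1/n$, inequality (5) of Appendix C with $\tau=1$ bounds the expected excess risk below by $1/(16\sqrt n)-1/(8n)\ge1/(32\sqrt n)$. ∎

The surrogate gains here because its choice uses knowledge of $\mu$.

## 6 Conclusion

One functional determines the minimax excess risk of every linear SIP over a Hilbert ball, and SGD attains it once the kernel is replaced by a suitable approximation. Under a second moment condition on the gradient, the bounded kernel of FS is exactly what the rate $n^{-1/2}$ requires.

Our lower bounds hold whether or not the design is known, while the best surrogate may depend on it. We leave open the exact cost of an unknown design and the case of estimators allowed to leave $\mathcal F$.

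## A Proof of Lemma 4.4

We use the minimax theorem of Kneser (1952). Let $\mathcal K$ be compact and convex and let $\mathcal C$ be convex. If $\Gamma:\mathcal K\times\mathcal C\to\mathbb R$ is affine in each variable and continuous in the first, then
$$\min_{\mathcal K}\sup_{\mathcal C}\Gamma=\sup_{\mathcal C}\min_{\mathcal K}\Gamma.$$

Write $K=K_n(A)$ and $R=K\sqrt n/2$. Let $\mathcal K=\{\Psi:\|\Psi\|_q\le R\}$, with the weak topology of $L^2(\mu;\mathbb H^d)$. Let $\mathcal C$ consist of the finitely supported probability measures $\pi=\sum_j\pi_j\delta_{(f_j,m_j)}$, where $f_j\in\mathcal F$ and $m_j:\mathbb X\to\mathbb R^d$ is bounded with $\|m_j\|_p\le1$. For $p=\infty$ we take $|m_j|\le1$ everywhere. Put
$$\Lambda_0=\sum_j\pi_j\mathbb E\langle A[f_j],m_j\rangle,\qquad B_0(x)=\sum_j\pi_jf_jm_j(x)^\top,\qquad\beta_0(x)=\|B_0(x)\|_{\rm tr},$$
and
$$\Gamma(\Psi,\pi)=\sum_j\pi_j\mathbb E\langle(A-A_\Psi)[f_j],m_j\rangle=\Lambda_0-\mathbb E\operatorname{tr}(\Psi^\top B_0).$$

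For every $\Psi\in\mathcal K$,
$$\sup_\pi\Gamma(\Psi,\pi)=\|A-A_\Psi\|_{\mathbb H\to L^{p'}}\ge K-R/\sqrt n=K/2.$$
By the duality of the operator and trace norms, $\min_\Psi\Gamma(\Psi,\pi)=\Lambda_0-R\|\beta_0\|_{q'}$. The minimax theorem therefore gives a $\pi$ with
$$\Lambda_0-R\|\beta_0\|_{q'}\ge K/3.$$
If $\sqrt n\|\beta_0\|_{q'}>1$, divide all $m_j$ by this number. The new $\Lambda_0$ is at least $R/\sqrt n=K/2$. In either case we obtain
$$\Lambda_0\ge K/3,\qquad\|\sqrt n\,\beta_0\|_{q'}\le1 .$$

Define $Ve_j=\sqrt{\pi_j}f_j$ and $a_0(x)e_j=\sqrt{\pi_j}m_j(x)$. Then $\|V\|_{\rm HS}\le1$ and $B_0=Va_0^\top$, so $\beta_0\le\|a_0\|_{\rm HS}$. Since $p\ge2$, the function $\|a_0\|_{\rm HS}^2=\sum_j\pi_j|m_j|^2$ has $L^{p/2}$ norm at most $1$.

For $p<\infty$, set
$$\rho_0=\max\big\{\|a_0\|_{\rm HS},\ (\sqrt n\,\beta_0)^{q'/p}\big\},$$
and for $p=\infty$ set $\rho_0=1$. Then $\rho_0$ is bounded and $\|\rho_0\|_p\le2$. Let $\rho=\rho_0/2$ and $a=a_0/\rho_0$, with $0/0=0$. Item 1 holds, and item 3 follows from $\Lambda=\Lambda_0/2$.

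Finally, $\beta=\beta_0/\rho_0\le1$. The identity $2-2q'/p=q'$ gives
$$n\,\mathbb E\beta^2\le\mathbb E(\sqrt n\,\beta_0)^{2-2q'/p}=\mathbb E(\sqrt n\,\beta_0)^{q'}\le1,$$
which is item 2. ∎

## B Proof of Proposition 4.5

Take $V,a,\rho$ from Lemma 4.4 and multiply $\rho$ by $\kappa/K_n(A)$. Then $\|\rho\|_p\le\kappa/K_n(A)$ and $\Lambda\ge\kappa/6$. Put
$$B(x)=Va(x)^\top,\qquad \omega=\sup_{f\in\mathcal F}\mathbb E\big[\rho\,\beta\,|A[f]|\big].$$

### B.1 If $\omega>\kappa/72$, then (a) holds

Choose $f\in\mathcal F$ with $\mathbb E[\rho\beta|A[f]|]>\kappa/72$. Let $w(x)$ be the unit vector in the direction of $A[f](x)$, and a fixed unit vector where $A[f](x)=0$. Under $P_\pm$, let $Y=\sigma\rho(X)w(X)$, where $\sigma$ is a sign with $\mathbb E[\sigma\mid X]=\pm\beta(X)/4$. Then
$$z_{P_\pm}=\pm\tfrac14A^*[\rho\beta w],\qquad\langle z_{P_+},f\rangle\ge\kappa/288.$$

For $0\le\theta\le1/4$, the Kullback–Leibler divergence between signs with means $\theta$ and $-\theta$ is $\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2$. Hence ${\rm KL}(P_+^n,P_-^n)\le3n\mathbb E\beta^2/16\le3/16$. Pinsker's inequality gives ${\rm TV}(P_+^n,P_-^n)\le1/2$.

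### B.2 If $\omega\le\kappa/72$, then (b) holds

**Step 1: a latent Gaussian model.** Write the polar decomposition $B(x)=O(x)|B(x)|$, where $|B|=(B^\top B)^{1/2}$. Set
$$b=\sqrt\beta\,O|B|^{1/2},\qquad c=|B|^{1/2}/\sqrt\beta,$$
with $b=c=0$ where $\beta=0$. These maps are measurable, and
$$B=bc^\top,\qquad\|b\|_{\rm HS}=\beta,\qquad\|c\|_{\rm HS}\le1.$$
Draw independently $\gamma\sim N(0,I_N)$ and, for $1\le i\le2n$, $X_i\sim\mu$ and $\xi_i\sim N(0,I_d)$. Put
$$U_i=a(X_i)\gamma+c(X_i)\xi_i .$$
Let $\mathcal G_0$ be generated by the *ghost sample* $(X_i,U_i)_{n<i\le2n}$. Let $\mathcal G$ be generated by all $2n$ pairs $(X_i,U_i)$ and the independent randomness used to compute $L$.

**Step 2: a bounded link.** The map $\varphi(u)=u/\sqrt{1+|u|^2}$ satisfies $|\varphi|\le1$. Its Jacobian is symmetric, with
$$(1+|u|^2)^{-3/2}I\preceq\nabla\varphi(u)\preceq I.$$
Let $\xi\sim N(0,I_d)$ be independent of $\gamma$. Since $\mathbb E|a(x)\gamma+c(x)\xi|^2\le2$, Jensen's inequality gives
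$$S(x):=\mathbb E\,\nabla\varphi(a(x)\gamma+c(x)\xi)\succeq3^{-3/2}I\succeq I/6 .$$
Thus $\varphi_x=S(x)^{-1}\varphi/12$ satisfies $|\varphi_x|\le1/2$ and $\|\nabla\varphi_x\|\le1/2$. Define
$$m_\gamma(x)=\mathbb E_\xi\,\varphi_x(a(x)\gamma+c(x)\xi),\qquad J_\gamma(x)=\mathbb E_\xi\,\nabla\varphi_x(a(x)\gamma+c(x)\xi),$$
and $v(\gamma)=A^*[\rho m_\gamma]$.

By dominated convergence, $v$ is bounded and continuously differentiable, with bounded derivatives $\partial_jv=A^*[\rho J_\gamma ae_j]$. By construction $\mathbb E_\gamma J_\gamma(x)=I/12$, so
$$\mathbb E\sum_j\langle\partial_jv(\gamma),Ve_j\rangle=\Lambda/12\ge\kappa/72.\tag{2}$$
No single direction carries more than $\kappa/144$ of this trace. Indeed, for every $e\in\mathcal F$ and every $\gamma$, the bounds $\|J_\gamma\|\le1/2$ and $|B^\top e|\le\beta$ give
$$\sum_j\langle\partial_jv(\gamma),e\rangle\langle e,Ve_j\rangle=\int\rho\,\langle A[e],J_\gamma B^\top e\rangle\,d\mu\le\frac\omega2\le\frac\kappa{144}.\tag{3}$$

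**Step 3: recentring by the ghost sample.** Let $\bar m(x)$ be the integral of $m_\gamma(x)$ against the conditional law of $\gamma$ given $\mathcal G_0$. The observed responses are
$$Y_i=\rho(X_i)\big(\varphi_{X_i}(U_i)-\bar m(X_i)\big),\qquad1\le i\le n .$$
They are $\mathcal G$-measurable and satisfy $|Y_i|\le\rho(X_i)$. Given $\gamma$ and $\mathcal G_0$, the pairs $(X_i,Y_i)_{i\le n}$ are independent with a common law $P\in\mathcal P_\rho$, and
$$z_P=v(\gamma)-\bar v,\qquad\bar v=\mathbb E[v(\gamma)\mid\mathcal G_0].$$

For any kernel $\Psi$, the vector $\tilde v=\frac1n\sum_{i>n}\Psi(X_i)\rho(X_i)\varphi_{X_i}(U_i)$ is $\mathcal G_0$-measurable. Conditional expectation minimizes mean squared error. Applying Lemma 4.3 conditionally on $\gamma$, we obtain
$$\mathbb E\|z_P\|^2\le\mathbb E\|v(\gamma)-\tilde v\|^2\le\tfrac14\|\rho\|_p^2\,K_n(A;\Psi)^2 .$$
Taking the infimum over $\Psi$ gives $\mathbb E\|z_P\|^2\le\kappa^2/4$.

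**Step 4: a vector that the data cannot predict.** Put
$$W=V\gamma-\sum_{i=1}^{2n}b(X_i)\xi_i .$$
Given the inputs $X_1,\dots,X_{2n}$, the vector $(\gamma,W,U_1,\dots,U_{2n})$ is a centred finite-dimensional Gaussian, and
$$\operatorname{Cov}(W,U_i)=Va(X_i)^\top-b(X_i)c(X_i)^\top=0 .$$
Conditioning further on the $U_i$ therefore changes neither the mean of $W$ nor its covariance with $\gamma$. So, given $\mathcal G$, the pair $(\gamma,W)$ is Gaussian, with
$$\mathbb E[W\mid\mathcal G]=0,\qquad\operatorname{Cov}(W,\gamma\mid\mathcal G)=V.\tag{4}$$

Let $T=\sum_{i\le2n}\beta(X_i)^2$. By item 2 of Lemma 4.4, $\mathbb ET\le2$ and $\operatorname{Var}T\le2$. Given the inputs, the second moment of $\|W\|$ is at most $1+T$. For a centred Gaussian vector, the fourth moment of the norm is at most three times the squared second moment. Hence
$$\mathbb E\|W\|^4\le3\,\mathbb E(1+T)^2\le33.$$

**Step 5: integration by parts.** Write $L=z+\mathbb Re$, where $z$ and $e$ are $\mathcal G$-measurable and $\|e\|\in\{0,1\}$. With $Q=I-ee^\top$,
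$$\operatorname{dist}(z_P,L)=\|Q(v(\gamma)-\bar v-z)\|.$$
The quantities $Q$, $\bar v$ and $z$ are fixed given $\mathcal G$. The Cauchy–Schwarz inequality and Gaussian integration by parts under (4) yield
$$\begin{aligned}\mathbb E\big[\|W\|\operatorname{dist}(z_P,L)\,\big|\,\mathcal G\big]&\ge\mathbb E\big[\langle Q(v(\gamma)-\bar v-z),W\rangle\,\big|\,\mathcal G\big]\\&=\mathbb E\Big[\sum_j\langle Q\,\partial_jv(\gamma),Ve_j\rangle\,\Big|\,\mathcal G\Big].\end{aligned}$$
By (2) and (3), the right side has expectation at least $\kappa/72-\kappa/144=\kappa/144$. ∎

## C Proof of Theorem 4.6

**Upper bound.** Fix $f\in\mathcal F$, and let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ observations. By convexity and Hölder's inequality,
$$\begin{aligned}\mathcal R(g_{i-1})-\mathcal R(f)&\le\mathbb E_{i-1}\big\langle\partial_2\ell(Y_i,A[g_{i-1}](X_i)),\,A[g_{i-1}-f](X_i)\big\rangle\\&\le\mathbb E_{i-1}\langle u_i,g_{i-1}-f\rangle+2\|A-A_\Psi\|_{\mathbb H\to L^{p'}} .\end{aligned}$$
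This settles the case $\Psi=0$. Otherwise, since the projection is nonexpansive,
$$\|g_i-f\|^2\le\|g_{i-1}-f\|^2-2\alpha\langle u_i,g_{i-1}-f\rangle+\alpha^2\|u_i\|^2 .$$
Hölder's inequality also gives $\mathbb E\|u_i\|^2\le\|\Psi\|_q^2$. Summing over $i$,
$$\sum_{i=1}^n\mathbb E\langle u_i,g_{i-1}-f\rangle\le\frac1{2\alpha}+\frac{\alpha n}2\|\Psi\|_q^2=\sqrt n\,\|\Psi\|_q .$$
Convexity of $\mathcal R$ now gives $\mathbb E\,\mathcal E_P(\hat f_n)\le2K_n(A;\Psi)$.

**Lower bound for a linear objective.** We may assume $\kappa:=K_n(A)>0$. Take $\rho$ from Proposition 4.5. For an arbitrary estimator $\hat f$, put
$$\Delta_P(f)=\|z_P\|-\langle z_P,f\rangle,\qquad\delta=\sup_{P\in\mathcal P_\rho}\mathbb E\,\Delta_P(\hat f).$$
Note that $\Delta_P\ge0$ on $\mathcal F$.

In case (a), $\Delta_{P_+}+\Delta_{P_-}=2\|z_{P_+}\|$ identically. Integrating against the measure $\min(P_+^n,P_-^n)$, which has mass at least $1/2$, gives $\delta\ge\kappa/576$.

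In case (b), take $L=\mathbb R\hat f$. Since $\|\hat f\|\le1$,
$$\operatorname{dist}(z_P,L)^2\le\|z_P\|^2-\langle z_P,\hat f\rangle^2\le2\|z_P\|\,\Delta_P(\hat f).$$
Hölder's inequality with exponents $2,4,4$ gives
$$\kappa/144\le(2\delta)^{1/2}(\kappa^2/4)^{1/4}\,33^{1/4}.$$
In both cases $\delta\ge\kappa/120000$.

**Logistic loss.** We have
$$\ell_\tau(y,u)=\frac{\log2}\tau-\frac{\langle y,u\rangle}2+\frac1\tau\log\cosh\frac{\tau\langle y,u\rangle}2,$$
and the last term lies between $0$ and $\tau\langle y,u\rangle^2/8$. Therefore, for $f\in\mathcal F$,
$$\mathcal E_P(f)\ge\tfrac12\Delta_P(f)-\tfrac\tau8\|Y\|_\infty^2\|A\|^2.\tag{5}$$
Since $|\partial_2\ell_\tau(y,u)|\le|y|$, Assumption 4.1 holds throughout $\mathcal P_\rho$. The function $\rho$ is bounded and does not depend on $\tau$ or on the estimator. For small $\tau$, inequality (5) thus gives minimax risk at least $\kappa/250000$.

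**Absolute loss.** Let $d=1$ and $p=\infty$, so that $|Y|\le1$ on $\mathcal P_\rho$. Replace $Y$ by $M\sigma$, where $\sigma$ is a sign with $\mathbb E[\sigma\mid X,Y]=Y$. An estimator based on the new sample is a randomized estimator based on the old one. Moreover,
$$|M\sigma-u|=M-\sigma u+2(\sigma u-M)_+,\qquad0\le2(\sigma u-M)_+\le\frac{u^2}{2M}.$$
The excess risk is therefore at least $\Delta_P(f)-\|A\|^2/(2M)$, and it suffices to take $M$ large. ∎

**Imposing the model equation.** Fix $M>\sup\rho$, and redefine $\ell_\tau(y,\cdot)$ to be zero for $|y|>M$. Given $P\in\mathcal P_\rho$, let $f^\circ$ minimize its risk over the weakly compact set $\mathcal F$. For $\eta\in(0,1)$, put
$$w=\frac{A[f^\circ]-(1-\eta)\,\mathbb E_P[Y\mid X=\cdot\,]}{\eta} .$$
With probability $\eta$, replace $Y$ by $w(X)\pm(|w(X)|+2M)e$, where the sign is uniform and $e\in\mathbb R^d$ is a fixed unit vector.

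The new law has $\mathbb E[Y\mid X]=A[f^\circ](X)$. The loss ignores the replaced responses, so the risk is multiplied by $1-\eta$, Assumption 4.1 still holds, and $f^\circ$ remains a minimizer. The law of the sample changes by at most $n\eta$ in total variation, and all excess risks are at most $2\|A\|$. The lower bound $10^{-6}K_n(A)$ therefore persists for small $\eta$.

## D Proof of Theorem 4.8

Write $\Sigma=A^*A$ and $\Sigma_\lambda=\Sigma+\lambda$. The vector $Z=\Sigma_\lambda^{-1/2}z_P$ is the analogue of $z_P$ for the operator $A_\lambda$. Up to an additive constant, the risk equals
$$\mathcal Q(f)=\tfrac12\|A[f]\|_2^2-\langle Z,\Sigma_\lambda^{1/2}f\rangle .$$
A minimizer $f^\circ$ over $\mathcal F$ satisfies
$$Z=\Sigma_\lambda^{-1/2}(\Sigma+\nu)f^\circ$$
for some $\nu\ge0$, with $\|f^\circ\|=1$ if $\nu>0$. For $\hat f\in\mathcal F$, put $h=\hat f-f^\circ$ and $\mathcal E=\mathcal E_P(\hat f)$. Then
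$$\mathcal E=\tfrac12\|A[h]\|_2^2-\nu\langle f^\circ,h\rangle\ge\tfrac12\|A[h]\|_2^2+\tfrac\nu2\|h\|^2,\tag{6}$$
because $\|f^\circ+h\|\le\|f^\circ\|$ whenever $\nu>0$.

**Upper bound.** Let $\hat Z=\frac1n\sum_i\Psi(X_i)Y_i$, and let $\hat f$ minimize $\frac12\langle f,\Sigma_\lambda f\rangle-\langle\hat Z,\Sigma_\lambda^{1/2}f\rangle$ over $\mathcal F$. By (6), $\|\Sigma_\lambda^{1/2}h\|^2\le2\mathcal E+4\lambda$. Comparing $\hat f$ with $f^\circ$ gives
$$\mathcal E\le\langle\hat Z-Z,\Sigma_\lambda^{1/2}h\rangle+\frac\lambda2\le\|\hat Z-Z\|^2+\frac{2\mathcal E+4\lambda}4+\frac\lambda2 .$$
Thus $\mathcal E\le2\|\hat Z-Z\|^2+3\lambda$. Apply Lemma 4.3 to $A_\lambda$, and take the infimum over $\Psi$ and $\lambda$.

**Lower bound.** We may assume that the infimum in the theorem is positive. Let $\lambda$ be half of it and put $\kappa=\sqrt\lambda$. Then $\lambda+K_n(A_\lambda)^2\ge2\lambda$, so $\kappa\le K_n(A_\lambda)$. Apply Proposition 4.5 to $A_\lambda$ and $\kappa$. For an arbitrary estimator, let $\delta=\sup_{P\in\mathcal P_\rho}\mathbb E\,\mathcal E_P(\hat f)$. It suffices to bound $\delta/\kappa^2$ below by a universal constant.

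In case (a), let $\mathcal Q_\pm$ be the objectives associated with $\pm Z$, and put $t=\kappa/288\le\|Z\|$. The points $\pm t\,\Sigma_\lambda^{-1/2}Z/\|Z\|$ belong to $\mathcal F$ and show that $\min_{\mathcal F}\mathcal Q_\pm\le-t^2/2$. Since $\mathcal Q_++\mathcal Q_-\ge0$, we have $\mathcal E_{P_+}+\mathcal E_{P_-}\ge t^2$ on $\mathcal F$. The total variation bound gives $\delta\ge t^2/4$.

In case (b), take
$$L=\big\{\Sigma_\lambda^{-1/2}(\Sigma+t)\hat f:\ t\in\mathbb R\big\}.$$
The difference between $Z$ and the point of $L$ with parameter $t$ is
$$-\Sigma_\lambda^{-1/2}\Sigma h+\Sigma_\lambda^{-1/2}(\nu f^\circ-t\hat f).$$
By (6), the first term has norm at most $\|A[h]\|_2\le\sqrt{2\mathcal E}$. For $t=0$, the second term has norm at most $\|Z\|$. For $t=\nu$, it has norm at most $\nu\|h\|/\kappa\le\sqrt{2\mathcal E\nu}/\kappa$.

Put $\zeta=\max(\kappa,\|Z\|)$. We claim that $\nu\le\zeta^2$. This is clear if $\nu\le\lambda$. If $\nu>\lambda$, then $\|f^\circ\|=1$ and
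$$\|Z\|^2=\langle f^\circ,(\Sigma+\nu)^2\Sigma_\lambda^{-1}f^\circ\rangle\ge\nu.$$
The smaller of the two bounds on the second term is at most their geometric mean. Therefore
$$\operatorname{dist}(Z,L)\le(2\mathcal E)^{1/2}+(2\mathcal E)^{1/4}\zeta/\sqrt\kappa .$$
Since $\mathbb E\zeta^2\le5\kappa^2/4$, Proposition 4.5(b) and Hölder's inequality give
$$\frac\kappa{144}\le33^{1/4}\Big[(2\delta)^{1/2}+(2\delta)^{1/4}(5\kappa/4)^{1/2}\Big].$$
Dividing by $\kappa$ shows that $\delta/\kappa^2$ is bounded below by a positive universal constant. ∎
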